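# Cell lineage trees can be estimated at a nearly optimal rate in polynomial time under biased errors when false positives are rare

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single-cell sequencing of a tumor yields a noisy matrix of $n$ cells by $k$ mutations. Quartet methods are consistent for such data as $k\to\infty$ if errors are unbiased. In practice, cells may outnumber mutations, and error rates vary among cells and sites. Here, we give a polynomial-time estimator with a guarantee for every tree and all $n$ and $k$ under the infinite sites model. It requires two numbers $p>q$ such that a mutation is called with probability at least $p$ where it is present and at most $q$ where it is absent. Within these bounds, entries are independent and may each have their own unknown error and missingness rates. If $q\le p/2$ and $q\le 1/\min(n,k)$, the estimator returns a perfect phylogeny with at most $(n+k)/p$ wrong entries, up to a polylogarithmic factor. This is minimax optimal up to that factor when $p$ is bounded away from 1. For fixed $p$, a variant achieves the same rate whenever $q\le(n+k)^{-c}$ for a fixed $c>0$, with exponents depending on $c$. For a fixed positive false positive rate and $n=k$, our error is $n^{3/2}$ up to logarithms. Under the planted clique conjecture, no polynomial-time method has a smaller exponent.

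## 1 Introduction

In a standard model for tumor phylogenetics, mutations arise on a cell lineage tree under the infinite sites (IS) assumption and are then obscured by false positives, false negatives, and missing values (Jahn et al. 2016; Wu 2019). Han and Molloy (2023) proved that maximizing quartet support is consistent under this model, even for highly unresolved trees. Their theorem lets the number of mutations tend to infinity for a fixed set of cells, and it uses the same error rates for every entry. They singled out both assumptions as concerns. They asked what happens when errors are biased toward particular taxa or genomic positions, and suggested that additional cells might compensate for a shortage of mutations. They also noticed that their result for triplets is broken by false positives but not by false negatives.

This leaves a basic question. Given $n$ cells, $k$ mutations, and error rates that vary in an unknown way, how much of the tree can be recovered, and can it be done efficiently?

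Existing guarantees do not answer it. Finding the nearest perfect phylogeny is NP-hard (Chen et al. 2006), so likelihood methods use heuristic search or branch-and-bound (Wu 2019; Luque et al. 2026). HUNTRESS has a recovery theorem, but for data without false positives and under further conditions on the subpopulations (Kizilkale et al. 2022). Other theorems concern CRISPR lineage recording (Wang et al. 2023) or independently sampled noisy quartets (Arvanitakis et al. 2026). Generic low-rank denoising leaves about $n^{3/2}$ wrong entries when $n=k$ (Chatterjee 2015). Convex methods recover block matrices exactly, provided that all blocks are large (Xu et al. 2014; Chen and Xu 2016). The closest result is that of Graf et al. (2024) on permuted bi-isotonic matrices. In our terms, it gives nearly linear error when errors are unbiased and the mutations lie on a single path. We know of no comparable result for branching trees, even with unbiased dropout and no false positives.

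Our main result is a polynomial-time estimator for all trees. Suppose that present mutations are called with probability at least $p$ and absent ones with probability at most $q\le p/2$, where $p$ and $q$ are known. The estimator returns a perfect phylogeny with

$$\tilde O\left(\frac{n+k+\sqrt{q\,nk\,(n+k)}}{p}\right)$$

wrong entries, where $\tilde O$ hides powers of $\log(n+k)$ (Theorem 1). Nothing is assumed about the shape of the tree, the sizes of its clones, or the lengths of its branches. For fixed $p$, a filtering step removes the square-root term whenever $q\le(n+k)^{-c}$ for a fixed $c>0$ (Theorem 2). The remaining term is unavoidable when $p$ is bounded away from 1 (Theorem 3). For fixed $q>0$ and $n=k$, the square-root term has the best exponent possible in polynomial time, assuming the planted clique conjecture (Theorem 4). In this sense, the computational obstacle is false positives rather than dropout or bias.

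The estimator improves a tree in rounds. It cuts the current estimate into constant rectangles and solves one convex program in each. The tree structure forces the errors within a rectangle to have small matrix norm, so a round turns $E$ errors into roughly $\sqrt{(n+k)E/p}$. Repeated localization of this kind comes from noisy sorting (Mao et al. 2018; Graf et al. 2024). We also draw on max-norm relaxations (Srebro and Shraibman 2005; Cai and Zhou 2013), their analysis by Grothendieck's inequality (Guédon and Vershynin 2016), and monotone adversaries (Feige and Kilian 2001).

## 2 Preliminaries

Throughout, $N=n+k$ and $\ell=\lceil\log_2N\rceil+1$. The letter $C$ denotes an absolute constant that may change from line to line.

### 2.1 Perfect Phylogenies

Rows of a binary matrix are cells and columns are mutations. We identify column $G_j$ with the set of rows in which it equals 1. The matrix $G$ is a *perfect phylogeny* if any two columns are nested or disjoint. Its nonempty columns are then clades of a rooted tree, which may be highly unresolved (Gusfield 1991). Every matrix generated under the IS model is a perfect phylogeny, as is every submatrix of one. We condition on $G$, so our upper bounds hold for any model tree and any branch probabilities.

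The *error* of an estimate $X$ is $\|X-G\|_1$, the sum of the absolute differences of the entries. Section 7 translates this into statements about branches and quartets.

### 2.2 Models of Error and Missingness

Under the unbiased error and missingness (UEM) model, the data matrix $D$ is obtained from $G$ by independent false positives at rate $\alpha$, false negatives at rate $\beta$, and missing values at rate $\gamma$. Let $Y_{ij}=1$ if $D_{ij}=1$, and let $Y_{ij}=0$ if $D_{ij}$ is 0 or missing. Our estimators use only $Y$, and we allow it to follow a much broader model.

**Definition 1.** *Let $0\le q<p\le1$ and $h\ge0$. Let $Y^\circ$ have independent Bernoulli entries, with mean $p$ where $G_{ij}=1$ and mean $q$ where $G_{ij}=0$. Call an entry* harmed *if $Y^\circ_{ij}=G_{ij}\ne Y_{ij}$. Under the biased error and missingness model $\mathrm{BEM}(p,q,h)$, the observation $Y$ is any binary matrix, possibly depending on $G$ and $Y^\circ$, with at most $h$ harmed entries.*

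Suppose the entries of $D$ are independent, with $\mathbb P(D_{ij}=1)\ge p$ where $G_{ij}=1$ and $\mathbb P(D_{ij}=1)\le q$ where $G_{ij}=0$. Generating $Y_{ij}$ and $Y^\circ_{ij}$ from a common uniform variable shows that $Y$ follows $\mathrm{BEM}(p,q,0)$. This covers rates that depend on the cell, the site, or both, as well as missingness that depends on the genotype. The UEM model with $\alpha+\beta<1$ is the case $p=(1-\gamma)(1-\beta)$ and $q=(1-\gamma)\alpha$. If mutation losses or doublets make the actual genotypes differ from $G$ in $h$ entries, then $Y$ follows $\mathrm{BEM}(p,q,h)$.

With $J$ the all-ones matrix, we set

$$\theta=\frac{p+q}{2},\qquad \delta=\frac{p-q}{2},\qquad W=Y-\theta J,\qquad \xi=Y^\circ-\mathbb E Y^\circ .$$

We write $\xi=\xi^1+\xi^0$, where $\xi^1$ is supported on the ones of $G$ and $\xi^0$ on its zeros.

### 2.3 Rectangles, Norms, and Known Results

A *rectangle* $R=A\times B$ is the product of a nonempty set of rows and a nonempty set of columns. It has *area* $|R|=|A||B|$ and *perimeter* $\partial R=|A|+|B|$. For a matrix $M$ on $R$, the nuclear norm $\|M\|_*$ is the sum of its singular values. The max-norm $\|M\|_{\max}$ is the least value of $\max_i|u_i|\cdot\max_j|v_j|$ over factorizations $M_{ij}=\langle u_i,v_j\rangle$. Both norms have semidefinite descriptions, and neither increases on passing to a submatrix. We use the following facts.

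- **(F1)** $\|M\|_*\le\sqrt{|R|}\,\|M\|_{\max}$, and some factorization has $\sum_i|u_i|^2=\sum_j|v_j|^2=\|M\|_*$ (Srebro and Shraibman 2005).
- **(F2)** $|\langle H,M\rangle|\le 8\|M\|_{\max}\max_{R'}|\sum_{R'}H_{ij}|$, where $R'$ ranges over subrectangles of $R$. This is Grothendieck's inequality (see Alon and Naor 2006).
- **(F3)** Given a graph and a nonnegative cost for assigning each label to each vertex, consider the total assignment cost plus the number of edges whose ends receive different labels. It can be minimized within a factor of 2 in polynomial time (Kleinberg and Tardos 2002).
- **(F4)** Suppose a graph has at most $N$ vertices with nonnegative weights, and some cut with $x$ edges leaves at least $1/4$ of the weight on each side. A cut with at most $C\ell x$ edges that leaves at least $1/8$ on each side can be found in polynomial time (Leighton and Rao 1999).
- **(F5)** An $a\times b$ binary matrix with no $t\times t$ all-ones submatrix has at most $2ba^{1-1/t}+ta$ ones (Kővári et al. 1954).

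## 3 Quartet support is misleading under biased errors

We first explain why a different estimator is needed. A mutation *implies* a quartet on four cells if it is called in exactly two of them. A maximum quartet support tree is a binary tree that displays as many implied quartets as possible, counted with multiplicity.

**Proposition 1.** *There is an IS model with two clones, no false positives, no missing values, and cell-specific dropout rates in $\{0,1/2\}$ for which the following holds. If $n\to\infty$ through multiples of 4 and $k/\log n\to\infty$, then with probability tending to 1, every maximum quartet support tree contradicts the true tree on at least 5% of all sets of four cells.*

*Proof.* Take two sister clones of $n/2$ cells each. A mutation is present in all cells with probability $0.99$ and is private to each clone with probability $0.005$. Half of the cells in each clone are *clean* and have no dropout. The others have dropout rate $1/2$.

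Consider a mutation present in all cells. On a four-set with exactly two clean cells, it implies the quartet pairing those cells with probability $1/4$, and it never implies another quartet. On any other four-set, the three quartets are equally likely. By Hoeffding's inequality, all quartet frequencies converge uniformly to their probabilities.

Let $B^*$ be a binary tree with an edge separating the clean cells from the rest. Suppose a binary tree $B$ disagrees with $B^*$ on $f\binom n4$ of the four-sets with exactly two clean cells. The support of $B^*$ exceeds that of $B$ by at least $k\binom n4(0.99f/4-0.01-o(1))$. Hence $f\le0.041$ for an optimal $B$.

At least $\frac3{32}\binom n4$ four-sets contain one clean cell and one other cell from each clone. On these, $B^*$ contradicts the true tree. Finally, $3/32-0.041>0.05$. □

## 4 Perfect phylogenies can be tiled with small perimeter

A *tiling* of a binary matrix is a partition of its entries into rectangles, called *tiles*, on which it is constant.

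**Lemma 1.** *A perfect phylogeny $G$ on a rectangle $R$ has a tiling of total perimeter at most $4\ell\,\partial R$, computable in polynomial time. Moreover, $\|G\|_{\max}\le2\ell$ and $\|J-G\|_{\max}\le2\ell$.*

*Proof.* Order the rows by a depth-first traversal of the tree, so that every column is an interval. Halve the row set recursively to obtain a hierarchy of intervals with at most $\ell$ levels. For each interval $I$ and each $x\in\{0,1\}$, form a tile from $I$ and the columns that equal $x$ on $I$ but are not constant on the parent of $I$. For the top interval, omit the last condition. The nonempty tiles partition $R$.

A row meets at most $\ell$ tiles of each value. A column is nonconstant on at most two intervals per level, so it meets at most $4\ell$ tiles. This gives the perimeter bound.

Let $u_i$ and $v_j$ be the indicator vectors of the 1-tiles that meet row $i$ and column $j$. Then $G_{ij}=\langle u_i,v_j\rangle$, so $\|G\|_{\max}\le\sqrt{\ell}\sqrt{4\ell}$. The 0-tiles give the same bound for $J-G$. □

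The next lemma says that the zeros of a perfect phylogeny cannot be scattered. The corresponding statement for ones is false, as the identity matrix shows. This asymmetry is the reason that the two kinds of tile will need different programs.

**Lemma 2.** *If a perfect phylogeny $G$ on a rectangle has $E$ zeros, then $\|J-G\|_*\le4\ell^{3/2}\sqrt E$.*

*Proof.* Let $G$ have $a$ rows. For $0\le r<\ell$, let group $r$ consist of the $b_r$ columns whose number of zeros lies in $(2^{r-1},2^r]$. Let $E_r\ge2^{r-1}b_r$ be the number of zeros in the group.

If $2^r<a/2$, any two columns in the group intersect, so they form a chain and their zeros lie in at most $2^r$ rows. Otherwise $a\le2^{r+1}$. In both cases, the zeros of the group lie in a rectangle of area at most $2^{r+1}b_r\le4E_r$. By Lemma 1 and (F1), the group contributes nuclear norm at most $4\ell\sqrt{E_r}$. Summing over groups and applying Cauchy–Schwarz completes the proof. □

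We next bound the noise on all rectangles at once. This will let us reuse the data in every round.

**Lemma 3.** *Let $\zeta$ be an $n\times k$ matrix of independent centered Bernoulli variables whose parameters are at most $\pi$. There is an absolute constant $C_0$ such that, with probability $1-O(N^{-2})$, every rectangle $R$ and every $M\in[-1,1]^R$ satisfy*

$$|\langle\zeta,M\rangle|\le C_0\left(\|M\|_{\max}\sqrt{\pi\ell\,|R|\,\partial R}+\ell\,\partial R\right),\tag{1}$$

$$|\langle\zeta,M\rangle|\le C_0\left(\ell^{5/2}\|M\|_*\sqrt{\pi\,\partial R}+\ell^3\,\partial R\right).\tag{2}$$

*Proof.* There are at most $N^r$ rectangles of perimeter $r$. Apply Bernstein's inequality to each with failure probability $2N^{-6r}$. A union bound gives, for all $R$,

$$\Big|\sum_R\zeta_{ij}\Big|\le C\left(\sqrt{\pi\ell\,|R|\,\partial R}+\ell\,\partial R\right).$$

If $\pi|R|\le\ell\,\partial R$, then $\sum_R|\zeta_{ij}|\le\sum_R\zeta_{ij}+2\pi|R|\le C\ell\,\partial R$, which implies (1). Otherwise, every subrectangle sum is at most $C\sqrt{\pi\ell|R|\partial R}$ in absolute value, and (1) follows from (F2).

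For (2), let $\nu=\|M\|_*>0$, take the factorization in (F1), and let $R$ have $a$ rows. Put the rows with $|u_i|^2\le\nu/a$ in one class. Classify the others by the interval $(2^{r-1}\nu/a,\,2^r\nu/a]$ that contains $|u_i|^2$. There are at most $\ell$ classes. In each, the number of rows times the largest $|u_i|^2$ is at most $2\nu$.

Classify the columns in the same way. On each of the at most $\ell^2$ resulting rectangles $R'$, the restriction $M'$ satisfies $\|M'\|_{\max}\sqrt{|R'|}\le2\nu$. Apply (1) to each $R'$, sum, and enlarge $C_0$. □

From now on, we assume that Lemma 3 holds for $\xi$ with $\pi=p$ and for $\xi^0$ with $\pi=q$.

## 5 Phylogeny Estimation with Nearly Linear Error

### 5.1 Rounding to a Perfect Phylogeny

The convex programs do not return trees, so we need a way to restore the tree structure.

**Lemma 4.** *Given a binary matrix $V$, one can compute in polynomial time a perfect phylogeny $X$ such that $\|X-G\|_1\le C\ell^2\|V-G\|_1$ for every perfect phylogeny $G$.*

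*Proof.* We describe a recursive procedure on a rectangle $A\times B$ with $a$ rows, to which all matrices are restricted. If $a\le1$, return $V$.

Otherwise, consider a threshold $\tau\in[a/2,3a/4)$. Call column $j$ *large* if $|V_j|>\tau$ and *small* otherwise. Sort the large columns by decreasing $|V_j|$. Form a bipartite graph on the rows and the small columns, with an edge for each one of $V$, and solve two problems on it.

1. Find a labeling by (F3). Label $x$ stands for the pattern that is 1 on the first $x$ large columns and 0 on the remaining large columns. A row pays its Hamming distance, on the large columns of $V$, from the pattern of its label. Small columns pay nothing.
2. Find a balanced cut by (F4), with weight 1 on rows and weight 0 on columns.

A *block* consists of all vertices with a given label on a given side of the cut. Set the large columns of $X$ according to the row labels. Set each small column to 0 outside its block. The number of entries of $V$ changed so far is at most the labeling cost plus the size of the cut. There are only $O(a)$ different choices of the large columns as $\tau$ varies, and we use the one that changes the fewest entries. Then we recurse within each block.

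**Claim 1:** The output is a perfect phylogeny. The large columns are nested, and each is a union of the row sets of blocks. Each small column lies inside one block. The claim follows by induction.

**Claim 2:** If $V$ and $G$ differ in $e$ entries of $A\times B$, then the call changes at most $C\ell e$ entries before recursing.

Choose $\tau$ uniformly at random. Call column $j$ *misjudged* if exactly one of $|V_j|$ and $|G_j|$ exceeds $\tau$. This has probability at most $4\|V_j-G_j\|_1/a$. Form $G'$ from $G$ by replacing each misjudged column with $A$ if it is large and with $\emptyset$ if it is small. Then $G'$ is a perfect phylogeny and $\mathbb E\|V-G'\|_1\le5e$. Fix a $\tau$ with $\|V-G'\|_1\le5e$.

In $G'$, large columns have more than $\tau\ge a/2$ ones, so they form a chain. Small columns have at most $\tau$ ones, so each is contained in or disjoint from each large column.

*A cheap cut.* The maximal small columns of $G'$, together with the remaining single rows, partition $A$ into parts of size at most $3a/4$. Some union of parts has size in $[a/4,3a/4]$. Use this union as one side, and put each small column on the side containing its support in $G'$. Every cut edge is a one of $V$ and a zero of $G'$, so there are at most $5e$ of them.

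*A cheap labeling.* Order the rows so that the large columns of $G'$ are initial segments. Replace large column $j$ by the initial segment of length $|V_j|$. This changes at most $5e$ entries of $G'$, and afterwards every row has the pattern of some label. Now give each row the smallest label whose pattern is nearest to its original row in $G'$. The rows pay at most $10e$ in total.

Rows in a common small column of $G'$ agree on all large columns of $G'$, so they receive the same label. Give that label to the column, and label empty columns arbitrarily. At most $5e$ edges then join different labels. Claim 2 follows from (F3) and (F4).

**Conclusion.** Each block has at most $7a/8$ rows, so the recursion has depth at most $C\ell$. The rectangles at a given depth are disjoint. Hence $\|X-V\|_1\le C\ell^2\|V-G\|_1$, and the triangle inequality finishes the proof. □

### 5.2 The Estimator

Start with $X=0$ and perform $2\ell$ rounds of the following steps.

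**Step 1: Tile.** Tile $X$ using Lemma 1.

**Step 2: Solve.** On each tile $R$ where $X=1$, with $\lambda_R=C_0\ell^{5/2}\sqrt{p\,\partial R}$,

$$\text{maximize }\ \langle W,Z\rangle-\lambda_R\|J-Z\|_*\quad\text{over } Z\in[0,1]^R.\tag{3}$$

On each tile $R$ where $X=0$,

$$\text{maximize }\ \langle W,Z\rangle\quad\text{over } Z\in[0,1]^R\text{ with }\|Z\|_{\max}\le2\ell.\tag{4}$$

It suffices to solve these semidefinite programs to within an additive error of 1, which takes polynomial time.

**Step 3: Round.** Assemble the solutions into an $n\times k$ matrix $Z$. Round each entry to the nearest integer, and apply Lemma 4 to obtain the next $X$.

**Theorem 1.** *Let $G$ be any $n\times k$ perfect phylogeny, and let $Y$ follow $\mathrm{BEM}(p,q,h)$. Given $Y$, $p$, and $q$, the estimator runs in polynomial time and returns a perfect phylogeny $X$. With probability $1-O(N^{-2})$,*

$$\|X-G\|_1\le C\left(\ell^{13}\,\frac{pN}{\delta^2}+\ell^4\,\frac{\sqrt{q\,nkN}}{\delta}+\ell^2\,\frac h\delta\right).$$

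*Proof.* Consider a round that begins with error $E$. For a tile $R$, let $E_R$ be the number of errors in $R$, and let $h_R$ be the number of harmed entries in $R$. Until we sum over tiles, all matrices are restricted to $R$.

Let $Z\in[0,1]^R$ and $M=Z-G$. At an unharmed entry, $Y_{ij}M_{ij}\le Y^\circ_{ij}M_{ij}$. At every entry, $(\mathbb EY^\circ_{ij}-\theta)M_{ij}=-\delta|M_{ij}|$. Therefore

$$\langle W,M\rangle\le-\delta\|M\|_1+\langle\xi,M\rangle+h_R.\tag{5}$$

Now let $Z$ be the solution found in Step 2.

*Case 1: $X=1$ on $R$.* Here $G$ has $E_R$ zeros. Comparing $Z$ with $G$ in (3) and using (5),

$$\delta\|M\|_1\le\langle\xi,M\rangle+\lambda_R\|J-G\|_*-\lambda_R\|J-Z\|_*+h_R+1.$$

By (2) and the triangle inequality,

$$\langle\xi,M\rangle\le\lambda_R\big(\|J-G\|_*+\|J-Z\|_*\big)+C_0\ell^3\partial R.$$

The terms $\|J-Z\|_*$ cancel, and Lemma 2 gives

$$\delta\|M\|_1\le C\left(\ell^4\sqrt{pE_R\,\partial R}+\ell^3\partial R\right)+h_R.\tag{6}$$

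*Case 2: $X=0$ on $R$.* Here $G$ has $E_R$ ones. By Lemma 1, $G$ is feasible in (4), and $\|M\|_{\max}\le4\ell$. Thus (5) gives

$$\delta\|M\|_1\le\langle\xi^1,M\rangle+\langle\xi^0,M\rangle+h_R+1.$$

For the analysis only, tile the true matrix $G$ on $R$. Its 1-tiles $T$ have total area $E_R$ and total perimeter at most $4\ell\,\partial R$. The matrix $\xi^1$ equals $\xi$ on these tiles and vanishes elsewhere. Applying (1) to each $T$ and then Cauchy–Schwarz,

$$\langle\xi^1,M\rangle\le C\sum_T\left(\ell\sqrt{p\ell\,|T|\,\partial T}+\ell\,\partial T\right)\le C\ell^2\left(\sqrt{pE_R\,\partial R}+\partial R\right).\tag{7}$$

Applying (1) to $\xi^0$ on all of $R$,

$$\langle\xi^0,M\rangle\le C\left(\ell^{3/2}\sqrt{q\,|R|\,\partial R}+\ell\,\partial R\right).$$

So (6) holds in this case too, with the additional term $C\ell^{3/2}\sqrt{q|R|\partial R}$.

*Summing over tiles.* We have $\sum E_R=E$, $\sum|R|=nk$, and $\sum\partial R\le4\ell N$. By Cauchy–Schwarz, the assembled matrix satisfies

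$$\delta\|Z-G\|_1\le C\left(\ell^{9/2}\sqrt{pNE}+\ell^4N+\ell^2\sqrt{q\,nkN}\right)+h.$$

Rounding entries at most doubles the error. By Lemma 4, the error $E'$ after the round satisfies

$$E'\le C_1\ell^2\|Z-G\|_1\tag{8}$$

for an absolute constant $C_1\ge1$. Next,

$$C\ell^{13/2}\sqrt{pNE}/\delta\le E/2+C^2\ell^{13}pN/\delta^2\qquad\text{and}\qquad 1/\delta\le p/\delta^2.$$

Hence $E'\le E/2+\Delta$, where $\Delta$ has the form of the claimed bound. The initial error is at most $nk\le2^{2\ell}$, so the final error is at most $1+2\Delta$. □

If $q\le1/\min(n,k)$, then $q\,nk\le N$, and the second term in Theorem 1 is dominated by the first. If also $q\le p/2$ and $h=0$, the error is $\tilde O(N/p)$. This includes the sparse setting in which $p$ tends to zero.

## 6 Polynomially rare false positives can be filtered out

For fixed $p$, the condition $q\le1/\min(n,k)$ can be relaxed to $q\le N^{-c}$ for any fixed $c>0$. At such rates, false positives alone do not form $t\times t$ squares of ones when $t\ge3/c$. We exploit this by discarding calls that are not part of a square.

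Fix $t\ge2$, and call a binary matrix *square-free* if it has no $t\times t$ all-ones submatrix. For $0<\varepsilon\le1$, let $\kappa=(2/\varepsilon)^t$. A square-free $a\times b$ matrix has at most

$$\varepsilon ab+\kappa(a+b)\tag{9}$$

ones. This follows from (F5) if $a\ge\kappa$ and is trivial otherwise.

The next lemma shows that a square-free matrix correlates poorly with every feasible point of (4). Four-cycle counts are related to the max-norm in a similar way by Balla et al. (2025).

**Lemma 5.** *Let $F$ be square-free on $R$, and let $Z\in[0,1]^R$ satisfy $\|Z\|_{\max}\le2\ell$. With $\eta=3\ell^{5/2}\varepsilon^{1/4}$,*

$$\langle F,Z\rangle\le\eta\big(\|F\|_1+\|Z\|_1\big)+(\kappa/\varepsilon)\,\partial R.$$

*Proof.* Let $f=\|F\|_1$. The *degree* of a row or column is its number of ones in $F$. Rows and columns of degree at most $\kappa/\varepsilon$ contribute at most $(\kappa/\varepsilon)\partial R$.

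Partition the rest into at most $\ell^2$ rectangles. In each, row degrees lie in $(u/2,u]$ and column degrees lie in $(v/2,v]$, for powers of two $u,v\ge\kappa/\varepsilon$. Let $F'$ and $Z'$ be the restrictions to one such rectangle. Its area is at most $4f^2/(uv)$, so (F1) gives $\|Z'\|_*^2\le16\ell^2f^2/(uv)$.

Write $\|\cdot\|_{(r)}$ for the $r$-norm of the singular values. Then $\|Z'\|_{(2)}^2\le\|Z\|_1$. Also,

$$\|F'\|_{(4)}^4=\sum_{i,j}F'_{ij}\sum_{i',j'}F'_{i'j}F'_{ij'}F'_{i'j'}.$$

The inner sum counts the ones in a submatrix of $F$ with at most $v$ rows and $u$ columns. By (9), it is at most $3\varepsilon uv$. Hölder's inequality for singular values now gives

$$\langle F',Z'\rangle^4\le\|F'\|_{(4)}^4\|Z'\|_{(4/3)}^4\le\|F'\|_{(4)}^4\|Z'\|_*^2\|Z'\|_{(2)}^2\le48\,\varepsilon\ell^2f^3\|Z\|_1.$$

Thus $\langle F',Z'\rangle\le3\ell^{1/2}\varepsilon^{1/4}(f+\|Z\|_1)$. Summing over the rectangles proves the lemma. □

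The *filtered estimator* changes only program (4). On each tile where $X=0$, it greedily finds a maximal collection of $t\times t$ all-ones submatrices of $Y$, no two of which share an entry. Let $Y'$ be the indicator matrix of their union. The estimator solves (4) with $Y'-\theta J$ in place of $W$.

**Theorem 2.** *Let $t\ge2$ be an integer, and suppose that $q\le p/2$ and $q\le N^{-3/t}$. Let $G$ be any $n\times k$ perfect phylogeny, and let $Y$ follow $\mathrm{BEM}(p,q,h)$. Given $Y$, $p$, $q$, and $t$, the filtered estimator runs in time $N^{O(t)}$ and returns a perfect phylogeny $X$. With probability $1-O(N^{-2})$,*

$$\|X-G\|_1\le(t\ell/p)^{Ct}\,N+C\ell^2h/p.$$

*Proof.* Let $Q$ indicate the entries with $Y^\circ_{ij}=1$ and $G_{ij}=0$. The expected number of $t\times t$ all-ones submatrices of $Q$ is at most $N^{2t}q^{t^2}\le N^{-t}$. We may therefore assume that $Q$ is square-free.

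With $C_1$ as in (8), choose $\varepsilon$ so that the constant in Lemma 5 is

$$\eta=\frac{p}{96\,C_1t^2\ell^2}.$$

Since $\delta\ge p/4$, we have $\varepsilon\le\eta\le\delta/2$. Also $t^2\eta\le1$ and $\kappa/\varepsilon\le(t\ell/p)^{Ct}$.

Tiles where $X=1$ still satisfy (6). Consider a tile $R$ where $X=0$, and let $M=Z-G$. Let $F$ indicate the entries of $R$ where $Y'$ and $Q$ both equal 1.

At an unharmed one of $G$, we have $Y'_{ij}M_{ij}\le Y^\circ_{ij}M_{ij}+(Y-Y')_{ij}$. At an unharmed zero of $G$, we have $Y'_{ij}=F_{ij}$. A harmed entry adds at most 1 to either comparison. Since $G$ is feasible and $\theta\ge\delta$,

$$\delta\|M\|_1\le\langle\xi^1,M\rangle+\langle Y-Y',G\rangle+\langle F,Z\rangle+h_R+1.\tag{10}$$

The first term on the right is bounded by (7).

For the second term, $Y-Y'$ is square-free by maximality. Applying (9) to the 1-tiles of $G$ on $R$ gives

$$\langle Y-Y',G\rangle\le\varepsilon E_R+4\ell\kappa\,\partial R.$$

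For the third term, note that every chosen square contains a one of $G$ or a harmed entry, because $Q$ is square-free. Hence $\|F\|_1\le\|Y'\|_1\le t^2(E_R+h_R)$. Moreover, $F$ is square-free and $\|Z\|_1\le E_R+\|M\|_1$. By Lemma 5,

$$\langle F,Z\rangle\le\eta(t^2+1)E_R+h_R+\tfrac\delta2\|M\|_1+(\kappa/\varepsilon)\,\partial R.$$

Substitute these bounds into (10) and sum over all tiles. This gives

$$\tfrac p8\|Z-G\|_1\le3t^2\eta E+C\left(\ell^{9/2}\sqrt{pNE}+\ell^4N+\ell^2(\kappa/\varepsilon)N+h\right).$$

Now apply (8). By the choice of $\eta$, the first term contributes $E/4$ to $E'$. The square-root term contributes at most $E/4+C\ell^{13}N/p$. Therefore

$$E'\le E/2+(t\ell/p)^{Ct}N+C\ell^2h/p,$$

and $2\ell$ rounds give the result. □

## 7 Few wrong entries imply an accurate tree

Let $\Delta$ denote the error bound in Theorem 1 or Theorem 2, and assume the hypotheses of that theorem.

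**Corollary 1.** *The following hold with probability $1-O(N^{-2})$.*

1. *Every true clade whose branch carries $m\ge1$ mutations differs from some column of $X$ in at most $\Delta/m$ cells. Conversely, every estimated clade whose branch carries $m\ge1$ mutations differs from some column of $G$ in at most $\Delta/m$ cells.*
2. *Choose a mutation and four cells uniformly at random. The probability that $G$ implies a quartet on them that the tree of $X$ does not display is at most $4\Delta/(nk)$.*

*Proof.* Among any $m$ columns, one contains at most $\Delta/m$ errors, which proves the first statement. For the second, the event requires an error in one of the four chosen entries. □

For fixed $p>q$ and $h=0$, Theorem 1 gives $\Delta/(nk)\to0$ whenever $\min(n,k)/\ell^{13}\to\infty$. Thus polylogarithmically many mutations suffice for a vanishing fraction of errors, even when the cells are far more numerous.

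The next corollary makes precise how additional cells compensate for fewer mutations. It is in the spirit of exact recovery results for block matrices (Chen and Xu 2016).

**Corollary 2.** *Suppose that $h=0$, that distinct columns of $G$ differ in at least $s$ cells, and that each column occurs at least $m$ times. If $s$ and $m$ are known and $sm\ge200\Delta/\delta$, then a further polynomial-time step recovers $G$ exactly with probability $1-O(N^{-2})$.*

*Proof.* Let $r=\delta s/20$. At most $m/10$ columns of $X$ contain more than $r$ errors. Keep those columns of $X$ that lie within distance $2r$ of at least $m/2$ columns of $X$. Every true column is within $r$ of a kept column, and every kept column is within $3r$ of a true column. Since $6r<s/2$, the kept columns fall into recognizable groups, one for each distinct true column.

Assign mutation $j$ to the group of a kept column $K$ that maximizes the score $\sum_{i\in K}W_{ij}$. Because $s,m\le N$, the hypothesis forces both $s$ and $m$ to exceed a large multiple of $\ell p/\delta^2$. Apply Bernstein's inequality to $Y^\circ$ and take a union bound over pairs of columns. With the stated probability, $G_j$ outscores every different true column by at least $\delta s/2$, for every $j$. Passing from $Y^\circ$ to $Y$ only increases these gaps. Passing to kept columns decreases them by at most $4r<\delta s/2$. Hence all assignments are correct.

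Finally, declare $G_{ij}=1$ when row $i$ of $W$ has a positive sum over the mutations assigned to the group of $j$. Each group has at least $m$ mutations, so a second application of Bernstein's inequality shows that all these decisions are correct. □

In the example of Proposition 1, we may take $p=1/2$, $q=0$, $s=n/2$, and $m=k/400$. The tree is then recovered exactly, with probability tending to 1, once $\min(n,k)\ge C\ell^{13}$.

## 8 Statistical and Computational Limits

We first determine the best error achievable with unlimited computation.

**Theorem 3.** *Let $0\le q<p<1$.*

1. *Under the UEM model with $\alpha=q$, $\beta=1-p$, and $\gamma=0$, every estimator has expected error at least $\frac18e^{-5/(1-p)}\min(nk,\,pN/\delta^2)$ on some perfect phylogeny.*
2. *Under $\mathrm{BEM}(p,q,h)$, a perfect phylogeny maximizing $\langle W,X\rangle$ has error at most $C(\ell^3pN/\delta^2+h/\delta)$ with probability $1-O(N^{-2})$.*

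*Proof.* For the first statement, suppose that $n\ge k$, and let $m=\min(k,\lceil p/\delta^2\rceil)$. Let each row independently, with equal probability, either be zero or have ones exactly in the first $m$ columns. This always gives a perfect phylogeny.

The Kullback–Leibler divergence of the data in a zero row from the data in a nonzero row is at most $4m\delta^2/(p(1-p))\le5/(1-p)$. By the Bretagnolle–Huber inequality (Tsybakov 2009, Theorem 2.2), each of the $nm$ uncertain entries is estimated incorrectly with probability at least $\frac14e^{-5/(1-p)}$. Since $n\ge N/2$, the bound follows. If $k>n$, exchange rows and columns in the construction.

For the second statement, let $E=\|X-G\|_1$. Optimality and (5) give $\delta E\le\langle\xi,X-G\rangle+h$. Tile $X$, and then tile $G$ within each tile. This partitions the support of $X-G$ into rectangles on which it is constant, with total area $E$ and total perimeter at most $16\ell^2N$. By (1) and Cauchy–Schwarz,

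$$\delta E\le C\left(\ell^{3/2}\sqrt{pNE}+\ell^3N\right)+h.$$

Solving for $E$ completes the proof. □

Nearly linear error is therefore statistically possible for every fixed $q<p$. To show that it is not always attainable efficiently, we use the *planted clique conjecture* (Jerrum 1992; Alon et al. 1998) in the following form. Fix $\rho\in(0,1)$ and $\epsilon\in(0,1/2)$. Plant a clique on $s=\lfloor n^{1/2-\epsilon}\rfloor$ uniformly chosen vertices of a random graph with $n$ vertices and edge probability $\rho$. Then no randomized polynomial-time algorithm finds a clique of size $s$ with probability bounded away from zero.

Similar barriers are known for submatrix detection and biclustering (Ma and Wu 2015; Luo and Gao 2024), and our reduction is of a standard kind.

**Theorem 4.** *Assume the planted clique conjecture. Let $n=k$, and fix $\epsilon\in(0,1)$ and UEM parameters with $\alpha+\beta<1$ and $\gamma<1$.*

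1. *If $\alpha>0$, no polynomial-time estimator has error at most $n^{3/2-\epsilon}$ with probability at least $1/2$ for every perfect phylogeny and all large $n$.*
2. *If $\alpha=0$ and $\beta>0$, no polynomial-time estimator recovers $G$ exactly with probability at least $1/2$ for every perfect phylogeny and all large $n$. This holds even if $G$ has only two distinct columns, which differ in at least $n^{1/2-\epsilon}$ cells and each occur at least $n^{1/2-\epsilon}$ times.*

*Proof.* Take a graph with a planted clique $K$ of size $s=\lfloor n^{1/2-\epsilon/3}\rfloor$. Split its vertices into nearly equal halves $A_0$ and $B_0$, and let $a=|K\cap A_0|$ and $b=s-a$. With probability $1-o(1)$, both are at least $s/3$. We may assume that $a$ is known, since we can try every value.

*First statement.* Let $\rho=\alpha/(1-\beta)$. Extend the adjacency matrix between $A_0$ and $B_0$ to an $n\times n$ matrix. On the new rows and columns, place $r=\lfloor n/(3s)\rfloor$ all-ones blocks of size $a\times b$, with pairwise disjoint rows and columns. Fill the other new entries independently with Bernoulli($\rho$) variables. Erase each one with probability $\beta$, mask each entry with probability $\gamma$, and permute the rows and columns uniformly.

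The result is a UEM sample $D$ from a perfect phylogeny $G$ with $r+1$ blocks, one of which comes from $K$. Given $G$ and $D$, that block is equally likely to be any of them.

Suppose an estimator returns $X$ with error at most $n^{3/2-\epsilon}$. The blocks have total area at least $ns/27$. Thus all but an $O(n^{-\epsilon/3})$ fraction of them contain a column with at most $an^{-\epsilon/3}$ errors. With probability at least $1/2-o(1)$, after undoing the permutations, some column $X_j$ differs from $K\cap A_0$ in $o(a)$ rows.

By Hoeffding's inequality, with probability $1-o(1)$ every vertex outside $K$ has at most $(\rho+o(1))a$ neighbors in $K\cap A_0$. Then $K$ is exactly the set of vertices with at least $(1+\rho)a/2$ neighbors in $X_j\cap A_0$. Trying every $j$ finds the clique, contradicting the conjecture.

*Second statement.* Let $\rho=\beta$. Complement the adjacency matrix between $A_0$ and $B_0$, pad it to size $n\times n$ with independent Bernoulli($1-\beta$) entries, and mask entries with probability $\gamma$. This is a UEM sample from the matrix that equals 1 everywhere except on $(K\cap A_0)\times(K\cap B_0)$. That matrix is a perfect phylogeny of the stated form for large $n$, and recovering it reveals $K$. □

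## 9 Discussion

For $n=k$, $h=0$, and a fixed detection probability $p<1$, our results give the following errors, up to logarithmic factors.

| False positive rate | Optimal error | Our polynomial-time error | Best possible exponent in polynomial time |
|---|---|---|---|
| $q\le n^{-c}$ for fixed $c>0$ | $n$ | $n$ | $1$ |
| Fixed $q\in(0,p)$ | $n$ | $n^{3/2}$ | $3/2$, assuming planted clique |

The upper bounds allow arbitrary bias within the known limits $p$ and $q$, while the lower bounds use unbiased errors. Bias therefore does not change either exponent. The second part of Theorem 4 explains why the main theorems count wrong entries: without conditions on clone sizes, exact recovery is hard even with no false positives. For $q=0$ and $s=m$, it also shows that the requirement $sm\gtrsim n$ in Corollary 2 has the right exponent, under the same conjecture.

These guarantees complement those of Han and Molloy (2023). With unbiased errors and a fixed set of cells, quartets eventually recover every branch, whereas our bounds are informative only when both dimensions grow. In exchange, our bounds hold for finite data, tolerate bias, produce a rooted tree with its mutations, and also constrain the branches that the estimate introduces.

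Several limitations remain. The logarithmic factors are too large to give numerical guarantees for current data sets, and we have not implemented the estimator. The term in $h$ covers a limited number of losses or doublets, but not a constant fraction of affected entries. We have not determined the best polynomial-time error when $q$ tends to zero more slowly than every power of $N$, or when $q$ is fixed and the cells greatly outnumber the mutations. In the latter setting, unbiased errors may well be easier than biased ones.
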